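# Fast Interactive Search with a Distorted Embedding: A Sharp Threshold for Scale-Free Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the scale-free $\gamma$-CKL oracle, comparison-based search converges exponentially fast if the system knows the embedding in which the user measures distances. We ask how wrong the system's embedding may be. The system works in $\mathbb R^d$, while the user answers according to an unknown Euclidean embedding whose distances differ by a factor of at most $1+\eta$. For $1\le\gamma\le d^{O(1)}$, we show that the optimal number of queries per halving of the error is
$$\exp\Big(\Theta\big(\log d+d\,e^{-\kappa/\sqrt\eta}\big)\Big),\qquad \kappa=\frac{\pi u}{\sqrt2}\approx2.665,$$
where $u>0$ solves $u\tanh u=1$. The largest distortion that permits a cost polynomial in $d$ is therefore $\eta\sim\kappa^2/\log^2d$. If the user's metric need not be Euclidean, polynomial search already fails for $\eta\gg\sqrt{(\log d)/d}$. Both of our bounds come from determining how fast a nearly isometric curve can turn between two scales.

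## 1 Introduction

A user who cannot describe the item she wants can often still say which of two examples resembles it more. Someone looking for a face, for instance, can steer a portrait generator in this way. In *interactive comparison-based search*, the system places the items in a feature space and uses an oracle model to turn such answers into information about the target.

Chumbalov, Klein, Maystre and Grossglauser [1] study the $\gamma$-CKL oracle, whose answers depend only on the ratio of the two distances to the target. Zooming in does not make queries harder, and they use this to prove exponential convergence. Their analysis takes the user's embedding as known. In practice it is learned, and it omits features: their user study runs in five dimensions, while their best fits to triplet data use eighty or ninety.

For an oracle that sees only ratios, the natural measure of embedding error is a multiplicative distortion $1+\eta$. One might expect the tolerable $\eta$ to be very small. A random move in $\mathbb R^d$ has a component of relative size $d^{-1/2}$ in the direction of the target, and an adversarial error of about that size can erase it.

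In this paper, we show that much more can be tolerated, because the errors of a Euclidean embedding are not arbitrary. To hide a small step towards the target, the user's embedding must turn that step through a right angle. A map of distortion $1+\eta$ can turn a line by only $O(\sqrt\eta)$ each time the scale is halved, and there are only $O(\log d)$ halvings between the scales $1$ and $d^{-1/2}$. This suggests a threshold at $\eta\asymp1/\log^2d$. We prove that the threshold exists, find its constant, and determine the logarithm of the search cost up to a constant factor on both sides of it.

**Related work.** The case $\gamma=2$ of the oracle is due to Tamuz et al. [2]. Search with a known embedding is also analyzed by Lim and Auer [3], for polynomial similarity measures, and by Canal et al. [4]. Each stage of the provably convergent algorithm in [1] tests $d^{\Omega(d)}$ grid cells. Karbasi et al. [5] and Kazemi et al. [6] need only ordinal or approximate knowledge of the metric. Their bounds are polynomial in a doubling constant, which is exponential in $d$ for full-dimensional data.

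Our problem amounts to minimizing an unknown function by comparisons. Guarantees for that task typically assume convexity [7, 8] or give only approximate stationarity [9], and Lipschitz problems can be exponentially hard [10]. Our objective is within a factor $1+\eta$ of a convex function. For general approximately convex functions, polynomial query complexity ends at errors of order $d^{-1/2}$, up to logarithms [11, 12]. We borrow Gaussian smoothing [13] and lower bounds based on hidden directions [14] from this literature. Our backtracking follows [1, 15].

The idea that a near-isometry can rotate slowly across scales, along a logarithmic spiral, goes back to John [16]. It underlies the logarithmic dependence on dimension in the approximation of near-isometries by isometries [17, 18]. Closest to our geometry, Mahabadi et al. [19] use spirals to extend near-isometries of subsets of the line, and obtain an inverse squared logarithm. To our knowledge, the consequence for search has not been studied before.

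Section 2 defines the model and states the main result. Section 3 gives the algorithm, and Section 4 the lower bound. Full proofs are in the Appendix.

## 2 Model

Items are points of $\mathbb R^d$, with $d\ge2$, and the target $t$ lies in the unit ball. The user has her own embedding $\varphi:\mathbb R^d\to\mathbb R^D$, where $D$ is arbitrary. Write $f(x)=\|\varphi(x)-\varphi(t)\|$. Shown two distinct points $x,y\in\mathbb R^d$, she picks $x$ with probability
$$\frac{f(y)^\gamma}{f(x)^\gamma+f(y)^\gamma},$$
independently of her earlier answers. When $\varphi$ is the identity, this is the oracle of [1].

Rescaling $\varphi$ does not change the answers. We say that the user has *distortion* $\eta\in(0,1]$ if, after rescaling,
$$(1-\sigma^2)\|x-y\|^2\le\|\varphi(x)-\varphi(y)\|^2\le\|x-y\|^2\quad\text{for all }x,y,\qquad \sigma^2=1-(1+\eta)^{-2}.\tag{1}$$
In particular, $f$ is 1-Lipschitz and $\frac12\|x-t\|\le f(x)\le\|x-t\|$. The algorithm knows $d$, $\gamma$ and $\eta$, but not $\varphi$ or $D$.

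Let $m(\varepsilon)$ be the least number of queries with which a randomized algorithm returns a point within $\varepsilon$ of $t$ with probability at least $2/3$, for every such user and every target. The *cost of search* is the inverse of the best exponential rate,
$$Q=\limsup_{\varepsilon\to0}\frac{m(\varepsilon)}{\log(1/\varepsilon)}.$$
Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. Let $u\approx1.19968$ be the positive root of $u\tanh u=1$, and let $\kappa=\pi u/\sqrt2$.

**Theorem 1.** *For all $d\ge2$, $\gamma\ge1$ and $\eta\in(0,1]$,*
$$d^{c}\exp\big(c\,d\,e^{-\kappa/\sqrt\eta}\big)\;\le\;Q\;\le\;(\gamma d)^{C}\exp\big(C\,d\,e^{-\kappa/\sqrt\eta}\big).$$

Substituting $\eta=b/\log^2d$ gives the threshold. The range of $\gamma$ below includes the scaling $\gamma\propto d$ proposed in [1].

**Corollary 2.** *Fix $b>0$, let $\eta=b/\log^2d$ and $1\le\gamma\le d^{O(1)}$, and let $d\to\infty$. If $b\le\kappa^2\approx7.10$, then $Q=d^{\Theta(1)}$. If $b>\kappa^2$, then $Q=\exp\big(\Theta(d^{\,1-\kappa/\sqrt b})\big)$.*

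The upper bound cannot be obtained by treating the distortion as adversarial noise. The next statement adapts the arguments of [11, 12].

**Proposition 3.** *Suppose that the user may measure distances in any metric $\rho$ with $\|x-y\|\le\rho(x,y)\le(1+\eta)\|x-y\|$. For every algorithm with $m$ queries, there are a user and a target for which it gets within $1/2$ of the target with probability at most $(4m+2)e^{-d\eta^2/32}$.*

The proofs use $\sigma$ in place of $\eta$. Since $(2\eta)^{-1/2}\le1/\sigma\le(2\eta)^{-1/2}+1$, we have
$$e^{-\pi u}\,e^{-\kappa/\sqrt\eta}\le e^{-\pi u/\sigma}\le e^{-\kappa/\sqrt\eta}.\tag{2}$$

## 3 An Adaptive Algorithm for Distorted Embeddings

The algorithm runs in stages, each of which either zooms in or backtracks. It never tries to learn $\varphi$. Zooming is done by local search on a smoothed version of $f^2$.

### 3.1 Convergence Analysis

The following subroutine is constructed in Section 3.2.

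**Theorem 4.** *There is a procedure that, given a ball of radius $r$ and $\delta\in(0,1)$, asks at most*
$$\gamma\,d^{C}\exp\big(Cd\,e^{-\pi u/\sigma}\big)\log(2/\delta)$$
*queries and returns a ball of radius $r/2$. If the first ball contains $t$, then so does the second with probability at least $1-\delta$.*

**Algorithm 1 (search with backtracking).** Keep a stack of balls, starting with the unit ball, which is never removed. In each stage, let $B(x,r)$ be the top ball.

1. Ask the query $(x,\,x+11re_1)$ a large constant number of times.
2. If the second point receives more than 30% of the answers, pop the ball.
3. Otherwise, apply Theorem 4 successively $J=\lceil\log_2(200\gamma)\rceil$ times, starting from $B(x,100\gamma r)$, with $\delta=1/(100J)$. Project the last center onto $B(x,100\gamma r)$, and push the ball of radius $r/2$ around the result.

**Theorem 5.** *After $n$ stages of Algorithm 1, the center of the top ball is within $201\gamma\,2^{-0.7n}$ of $t$ with probability at least $1-e^{-cn}$.*

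Theorems 4 and 5, together with (2), give the upper bound in Theorem 1.

### 3.2 A Descent Criterion

The key fact is a bound on how far a short chord of the image of a line can turn away from a long one.

**Lemma 6.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently small $\sigma$. Let $y\in\mathbb R^d$, let $v$ be a unit vector, and let $0<h\le r$ satisfy $\log(r/h)\le2/\sigma$. Then the angle between $\varphi(y)-\varphi(y-hv)$ and $\varphi(y)-\varphi(y-rv)$ is at most*
$$\frac\sigma u\log\frac rh+C_0\sigma.$$

*Proof sketch.* The derivative of $\varphi$ along the line has variance at most $\sigma^2$ on every interval. We express its rate of turning as a covariance with $\log|\xi|$, whose variance on a suitable interval is $u^2$, and apply Cauchy–Schwarz. ∎

This bound reaches a right angle when $h/r$ is of order $e^{-\pi u/(2\sigma)}$. We take steps that are a constant factor longer. Normalize the given ball to $B(x_0,1)$, and set
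$$h=A\,e^{-\pi u/(2\sigma)},\qquad A=2e^{u(200+C_0)}.$$
Appendix A reduces Theorem 4 to the case
$$d\ge d_0,\qquad d^{-1/2}\le\sigma\le\sigma_0,\qquad 1/d\le h\le\sigma,\tag{3}$$
where $\sigma_0$ is a small and $d_0$ a large absolute constant.

Let $Z\sim N(0,I/d)$, let $\tau$ be independent and uniform on $[1,2]$, and define
$$F(x)=\mathbb E\,f(x+\tau Z)^2.$$
The random radius $\tau$ averages out the turning of $\varphi$ in the direction $Z$.

**Lemma 7.** *Assume (3). If $\frac14\le\|x-t\|\le2$, then $\min_{\|w\|\le h}F(x+w)\le F(x)-\sigma h$.*

A single sample around $x$ can be reweighted to estimate $F$ on the whole ball $B(x,h)$. The price is the second moment of the weights, which is at most $e^{dh^2}$.

**Lemma 8.** *Assume (3), $\|x_0-t\|\le1$ and $\|x-t\|\le2$. With $\gamma d^Ce^{dh^2}\log(2/\delta)$ queries, one can find $\hat w$ with $\|\hat w\|\le h$ such that, with probability at least $1-\delta$,*
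$$F(x+\hat w)\le\min_{\|w\|\le h}F(x+w)+\sigma h/2.$$

**Algorithm 2 (halving).** Start at $x=x_0$. Repeat $\lceil2/(\sigma h)\rceil$ times the update $x\gets x+\hat w$ of Lemma 8. Return $B(x,1/2)$.

### 3.3 Implementation

Lemma 8 minimizes over a net of exponential size. This costs computation but no queries. Below the threshold, the minimization can be replaced by a gradient step.

**Proposition 9.** *Fix $b<\kappa^2$ and let $\eta\le b/\log^2d$. Then each stage of Algorithm 1 can be carried out with $(\gamma d)^{O(1)}$ queries and real arithmetic operations.*

## 4 A Matching Lower Bound

We construct a user for whom the direction of the target is turned into an extra dimension. Let
$$a=\sigma/u,\qquad R=\frac{\pi}{2a}+1.$$
For a unit vector $v$, write $x=x_\perp+x_vv$ with $x_\perp\perp v$, and define
$$\theta_v(x)=\min\Big\{\frac\pi2,\ a\Big(R-\operatorname{arcosh}\frac{1+\|x\|^2}{2|x_v|}\Big)_+\Big\},$$
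with $\theta_v(x)=0$ if $x_v=0$. The *twist* $T_v:\mathbb R^d\to\mathbb R^d\times\mathbb R$ is
$$T_v(x)=\big(x_\perp+x_v\cos\theta_v(x)\,v,\ \ x_v\sin\theta_v(x)\big).$$

**Lemma 10.** *The twist preserves norms and has the following properties.*

1. *For all $x\ne y$, we have $1-(u^2-1)a^2\le\|T_v(x)-T_v(y)\|^2/\|x-y\|^2\le1+a^2$.*
2. *If $|x_v|\le e^{-R}\|x\|$ or $\|x\|\ge2e^R$, then $T_v(x)=(x,0)$.*
3. *$T_v$ is an isometry on $B(v,1/2)$, and $T_v(v)=(0,1)$.*

Take $\varphi=T_v$ and $t=v$. Outside a double cone around $v$, we have $f(x)^2=\|x\|^2+1$, which says nothing about $v$. One unmodeled feature therefore stalls the search until a query hits the cone. Nesting twists at successive scales stalls it repeatedly.

**Theorem 11.** *For every $\varepsilon\in(0,1)$,*
$$m(\varepsilon)\ge\frac14\Big\lfloor\frac1{20}\exp\big(\tfrac12d\,e^{-2R}\big)\Big\rfloor\cdot\big\lfloor c\,\sigma\log(1/\varepsilon)\big\rfloor.$$
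*This holds even if each query reveals the exact values of $f$ at its two points.*

## 5 Conclusion

Exponential convergence under a scale-free oracle survives an inaccurate embedding. Its cost stays polynomial in the dimension up to a distortion of $(\kappa^2+o(1))/\log^2d$, and no further. This is far more than can be tolerated for general metrics, and the difference is due to the user's own space being Euclidean.

The result is asymptotic. Apart from $\kappa$, our constants are large and not optimized, and we have not tested the algorithm with users. The lower bound also uses additional dimensions, and it remains open whether more distortion can be tolerated when $D=d$.

## References

[1] D. Chumbalov, L. Klein, L. Maystre, M. Grossglauser. Fast interactive search with a scale-free comparison oracle. arXiv:2306.01814, 2023.

[2] O. Tamuz, C. Liu, S. Belongie, O. Shamir, A. Kalai. Adaptively learning the crowd kernel. ICML, 2011.

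[3] S. H. Lim, P. Auer. Noisy search with comparative feedback. UAI, 2011.

[4] G. Canal, A. Massimino, M. Davenport, C. Rozell. Active embedding search via noisy paired comparisons. ICML, 2019.

[5] A. Karbasi, S. Ioannidis, L. Massoulié. Comparison-based learning with rank nets. ICML, 2012.

[6] E. Kazemi, L. Chen, S. Dasgupta, A. Karbasi. Comparison based learning from weak oracles. AISTATS, 2018.

[7] K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. NeurIPS, 2012.

[8] P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

[9] E. M. Chayti, T. El Bakkali, O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons. arXiv:2602.05622, 2026.

[10] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. JMLR, 2022.

[11] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

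[12] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[13] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[16] F. John. Rotation and strain. Comm. Pure Appl. Math., 1961.

[17] E. Matoušková. Almost isometries of balls. J. Funct. Anal., 2002.

[18] N. Kalton. A remark on quasi-isometries. Proc. Amer. Math. Soc., 2003.

[19] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC, 2018.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

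## Appendix A: Full proofs for the upper bound

We first record three consequences of (1).

**(F1)** If the set $\{p,q,p',q'\}$ has diameter at most $L$, then
$$\big|\langle\varphi(p)-\varphi(q),\varphi(p')-\varphi(q')\rangle-\langle p-q,p'-q'\rangle\big|\le\sigma^2L^2.$$
Indeed, twice the inner product is a sum of two squared distances minus two others. Applying $\varphi$ lowers each of these by an amount in $[0,\sigma^2L^2]$.

**(F2)** If moreover $p-q=\lambda(p'-q')$, then expanding the square and using (F1) gives
$$\big\|\varphi(p)-\varphi(q)-\lambda(\varphi(p')-\varphi(q'))\big\|\le(1+|\lambda|)\sigma L.$$

**(F3)** Let $g$ be the almost everywhere defined derivative of $\varphi$ along a unit-speed line. Then $\|g\|\le1$, and the mean $g_I$ over any interval $I$ satisfies $\|g_I\|^2\ge1-\sigma^2$. Hence the mean of $\|g-g_I\|^2$ over $I$ is at most $\sigma^2$.

### Proof of Lemma 6

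Let $g$ be the derivative of $\xi\mapsto\varphi(y-\xi v)$. We must bound the angle between $g_{[0,h]}$ and $g_{[0,r]}$.

Let $U$ be uniform on $[-e^{-2u},1]$. Then $-\log|U|$ is the sum of a standard exponential variable and an independent variable that equals $2u$ with probability $1/(1+e^{2u})$ and $0$ otherwise. Therefore
$$\operatorname{Var}\log|U|=1+\frac{u^2}{\cosh^2u}=1+u^2(1-\tanh^2u)=u^2.$$
Let $\nu$ be the density of $\pm U$, with an independent fair sign. Define two even functions supported on $[-1,1]$:
$$\psi(\xi)=\frac{\nu(\xi)\,(\log|\xi|-\mathbb E\log|U|)}{u^2},\qquad k(\xi)=\frac1{|\xi|}\int_{|\xi|}^\infty\psi .$$
Since $\int_0^\infty\psi=0$, we also have $k(\xi)=-|\xi|^{-1}\int_0^{|\xi|}\psi$. So $k$ has only a logarithmic singularity at $0$, and $k\in L^2$. By Fubini's theorem, $\int k=\int\psi(\xi)\log|\xi|\,d\xi=1$.

Put
$$\bar g(s)=\int g(e^s\xi)k(\xi)\,d\xi=\int g(\xi)\,e^{-s}k(e^{-s}\xi)\,d\xi.$$
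For $\xi\neq0$, the function $s\mapsto e^{-s}k(e^{-s}\xi)$ is absolutely continuous with derivative $e^{-s}\psi(e^{-s}\xi)$. By Fubini's theorem again, $\bar g$ is absolutely continuous and
$$\bar g'(s)=\int g(e^s\xi)\psi(\xi)\,d\xi=\frac1{2u^2}\sum_\pm\operatorname{Cov}\big(g(\pm e^sU),\log|U|\big).$$
Each $\pm e^sU$ is uniform on an interval. By (F3) and Cauchy–Schwarz, each covariance has norm at most $\sigma u$. Thus $\|\bar g'(s)\|\le\sigma/u$.

Because $k\in L^2$ and $\int k=1$, the same two facts show that $\bar g(s)$ is within $O(\sigma)$ of $g_{[-e^s,e^s]}$. So is $g_{[0,e^s]}$. Hence $\|\bar g(s)\|\ge1-O(\sigma)$, and the angle between $\bar g(s)$ and $g_{[0,e^s]}$ is $O(\sigma)$.

The direction of $\bar g$ therefore moves at speed at most $(1+O(\sigma))\sigma/u$. Integrating from $\log h$ to $\log r$, and using $\sigma\log(r/h)\le2$, proves the lemma. ∎

### Proof of Lemma 7

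Let $r=\|x-t\|$ and $v=(x-t)/r$. Put $y=x+\tau Z$ and $\Delta=\varphi(y)-\varphi(y-hv)$. Since $y-rv=t+\tau Z$,
$$f(y)^2-f(y-hv)^2=2\langle\Delta,\varphi(y)-\varphi(y-rv)\rangle+2\langle\Delta,\varphi(t+\tau Z)-\varphi(t)\rangle-\|\Delta\|^2.\tag{4}$$

*First term.* We have $h\le r$ and $\log(r/h)\le\pi u/(2\sigma)-u(200+C_0)\le2/\sigma$. By Lemma 6, the angle between the two vectors is at most $\pi/2-200\sigma$. For small $\sigma_0$, the term is therefore at least
$$2(1-\sigma^2)\,hr\sin(200\sigma)\ge50\sigma h.$$

*Second term.* Fix $Z=z$, and let
$$\beta=\frac{\varphi(x+3z)-\varphi(x+z)}2,\qquad \beta_\tau=\frac{\varphi(y+hz)-\varphi(y)}h.$$
These are the means of the derivative of $s\mapsto\varphi(x+sz)$ over $[1,3]$ and over $[\tau,\tau+h]$. We have three estimates.

- By (F2), $\|\varphi(t+\tau z)-\varphi(t)-\tau\beta\|\le2\sigma(2+3\|z\|)$.
- By Jensen's inequality and (F3), $\mathbb E_\tau\|\beta-\beta_\tau\|^2\le2\sigma^2\|z\|^2$.
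- By (F1), $|\langle\Delta,\beta_\tau\rangle|\le h|\langle v,z\rangle|+\sigma^2h(1+\|z\|)^2$.

Now use $\|\Delta\|\le h$, $\tau\le2$, $\mathbb E\|Z\|^2=1$ and $\mathbb E|\langle v,Z\rangle|\le d^{-1/2}\le\sigma$. This gives
$$\mathbb E\,\big|\langle\Delta,\varphi(t+\tau Z)-\varphi(t)\rangle\big|\le\sigma h\,(10+2\sqrt2+2+8\sigma)\le23\sigma h.$$

Finally, $\|\Delta\|^2\le h^2\le\sigma h$. Taking expectations in (4) yields $F(x)-F(x-hv)\ge(50-46-1)\sigma h\ge\sigma h$. ∎

### Proof of Lemma 8

*Measuring one value.* Let $y_0=x_0+3e_1$. Then $\|y_0-t\|\in[2,4]$ and $f(y_0)\in[1,4]$. Draw $y=x+\tau Z$.

Let $P$ be the projection onto the orthogonal complement of $\operatorname{span}(x-t,y_0-t)$. Call the draw *good* if $\|Z\|\le3/2$ and $\|PZ\|\ge1/2$. By Gaussian concentration, it is bad with probability at most $e^{-c_0d}$, for an absolute constant $c_0>0$ and $d\ge d_0$.

For a good draw, $f(y)\le5$ and $\|y-y_0\|\le9$. For $\lambda\in[0,1]$, the point $(1-\lambda)y_0+\lambda y$ is at distance at least $\max\{\lambda/2,\,2-9\lambda\}\ge1/10$ from $t$. Hence $\log f$ is 20-Lipschitz on the segment $[y_0,y]$.

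Cut this segment into $\lceil180\gamma\rceil$ equal pieces, and compare the endpoints of each piece $d^5$ times. The log-odds of such a comparison are $\gamma$ times the increment of $\log f$, so for a good draw they lie in $[-1,1]$. Clip the empirical frequencies to $[1/4,3/4]$, sum their log-odds, and divide by $\gamma$. For a good draw, the result $\ell$ estimates $\log(f(y)/f(y_0))$ with mean absolute error $O(d^{-5/2})$. Then $M=\min\{25,e^{2\ell}\}$ estimates $f(y)^2/f(y_0)^2$ with an error of the same order.

*Reweighting.* For $\|w\|\le h$, the likelihood ratio of a shift by $w$ is
$$\Lambda_w=\exp\Big(\frac{d\langle Z,w\rangle}\tau-\frac{d\|w\|^2}{2\tau^2}\Big).$$
It satisfies $\mathbb E\Lambda_w=1$, $\mathbb E\Lambda_w^2\le e^{dh^2}$ and $\mathbb E[f(y)^2\Lambda_w]=F(x+w)$. Using Hölder's inequality with exponents $(4,2,4)$ on the bad draws, we get
$$\Big|\mathbb E[M\Lambda_w]-\frac{F(x+w)}{f(y_0)^2}\Big|\le Cd^{-5/2}+Ce^{dh^2/2-c_0d/4}\le d^{-2}.$$
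The last step holds because $h\le\sigma_0$ is small and $d\ge d_0$. Also $\operatorname{Var}(M\Lambda_w)\le625e^{dh^2}$.

*Minimizing.* Take a $d^{-2}$-net of $B(0,h)$ with at most $(3d^2)^d$ points. Draw $O(d\log d+\log(2/\delta))$ independent groups of $O(d^4e^{dh^2})$ measurements. For each net point $w$, take the median of the group means of $M\Lambda_w$. By the inequalities of Chebyshev and Hoeffding and a union bound, with probability at least $1-\delta$ all these medians are within $2d^{-2}$ of $F(x+w)/f(y_0)^2$.

Let $\hat w$ have the smallest median. The function $F$ is 10-Lipschitz on $B(t,3)$, and $f(y_0)^2\le16$. So $F(x+\hat w)$ exceeds the minimum over $B(x,h)$ by at most $74d^{-2}$. Since $\sigma h\ge d^{-3/2}$, this is at most $\sigma h/2$ for $d\ge d_0$. ∎

### Proof of Theorem 4

Condition (1) is invariant under rescaling both spaces, so we may take $r=1$. Choose $\sigma_0\le1/5$ small enough for the preceding proofs, and such that $h\le\sigma$ whenever $\sigma\le\sigma_0$. Then choose $d_0$.

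**Case 1:** $\sigma>\sigma_0$ or $d<d_0$. Here the claimed bound allows $e^{O(d)}\log(2/\delta)$ queries. Take a $\frac1{20}$-net of the ball with at most $41^d$ points. Compare every pair often enough that, with probability $1-\delta$, all frequencies are accurate to $1/7$. Return the ball of radius $1/2$ around a net point that loses to no other with frequency above $2/3$.

The minimizer of $f$ on the net qualifies, and it has $f\le1/20$. A point farther than $1/2$ from $t$ has $f>1/4$. It loses to the minimizer with probability at least $5/6$, so it does not qualify.

**Case 2:** $\sigma\le\sigma_0$ and $d\ge d_0$. If $h<1/d$, increase $\sigma$ to $\pi u/(2\log(Ad))$, so that $h=1/d$. This preserves (1). For large $d_0$, condition (3) now holds, and in terms of the original $\sigma$ we have $dh^2\le1+A^2d\,e^{-\pi u/\sigma}$.

Run Algorithm 2, dividing the failure probability equally among its at most $3d^{3/2}$ steps, and suppose that no step fails. Since $\mathbb E\tau^2=7/3$,
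$$(1-\sigma^2)\big(\|x-t\|^2+\tfrac73\big)\le F(x)\le\|x-t\|^2+\tfrac73.$$
Thus $F(x_0)\le10/3$, and $F(x)\le10/3$ implies $\|x-t\|\le2$. For such $x$,
$$F(x+\hat w)\le\max\big\{F(x)-\sigma h/2,\ \tfrac73+\tfrac18\big\}.$$
This follows from Lemmas 7 and 8 if $\|x-t\|\ge1/4$, and from Lemma 8 alone otherwise. By induction, every iterate has $F\le10/3$, and the last one has $F\le\frac73+\frac18$. As $\sigma\le1/5$, the last iterate satisfies $\|x-t\|\le1/2$. ∎

### Proof of Theorem 5

As in [1], call a ball *green* if it contains $t$, and *red* otherwise. Let $y=x+11re_1$.

If $B(x,r)$ is green, then $f(x)\le r$ and $f(y)\ge5r$, so $y$ is chosen with probability at most $1/6$. If $\|x-t\|>100\gamma r$, then $f(y)/f(x)\le1+0.22/\gamma$, so $y$ is chosen with probability at least $0.44$. With enough repetitions in Step 1, the algorithm zooms in the first case and pops in the second, each with probability at least $0.99$. If $\|x-t\|\le100\gamma r$, a zoom produces a green ball with probability at least $0.99$.

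Hence, whatever the past, each stage pushes a green ball or pops a red one with probability at least $0.98$. Let $E$ count the other stages. By Azuma's inequality, $E\le n/10$ with probability at least $1-e^{-cn}$.

At most $E$ red balls are ever pushed, so at least $n-2E$ green balls are pushed. At most $E$ of these are popped. The final stack therefore has a green ball at some depth $j\ge n-3E\ge0.7n$, and its radius is $2^{-j}$. By the projection in Step 3, the top center is within $\sum_{i\ge j}100\gamma2^{-i}=200\gamma2^{-j}$ of the center of that ball. ∎

### Proof of Proposition 9

We may assume that $d$ is large in terms of $b$, so that Case 2 above applies. By (2), we have $h\le d^{-1/2-\alpha}$ for some $\alpha=\alpha(b)>0$. Also $\sigma\ge c/\log d$ after the adjustment in Case 2. Hence $h\le\sigma/(32\sqrt d)$.

For a unit vector $e$, Gaussian integration by parts gives, on $B(t,3)$,
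$$|\partial_e^2F|=\big|\mathbb E\big[\partial_e(f^2)(y)\,d\langle Z,e\rangle/\tau\big]\big|\le8\sqrt d.$$
So on $B(x,h)$, the function $F$ is within $4\sqrt d\,h^2\le\sigma h/8$ of its linearization.

We have $\nabla F(x)=\mathbb E[f(y)^2\,dZ/\tau]$. By the estimates in Lemma 8, the vector $M\,dZ/\tau$ estimates $\nabla F(x)/f(y_0)^2$ with bias $O(d^{-3/2})$ and second moment $O(d^2)$. Coordinatewise medians of means over polynomially many samples therefore give $\hat g$ with $\|f(y_0)^2\hat g-\nabla F(x)\|\le\sigma/8$, with the required probability.

Take $\hat w=-h\hat g/\|\hat g\|$, or $\hat w=0$ if $\hat g=0$. This step minimizes the linearization up to $\sigma h/4$. It therefore minimizes $F$ up to $\sigma h/2$, as Lemma 8 requires. ∎

## Appendix B: Full proofs for the lower bounds

We use the standard bound on spherical caps [20, Lemma 2.2]: for $v$ uniform on the unit sphere and any fixed $x$,
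$$\mathbb P\big(|\langle x,v\rangle|>s\|x\|\big)\le2e^{-ds^2/2}.\tag{5}$$
Note also that every $x\in B(v,1/2)$ satisfies $\langle x,v\rangle\ge\frac{\sqrt3}2\|x\|$.

### Proof of Lemma 10

Preservation of norms is immediate from the definition. A direct computation gives
$$\|T_v(x)-T_v(y)\|^2=\|x-y\|^2+4x_vy_v\sin^2\frac{\theta_v(x)-\theta_v(y)}2.\tag{6}$$
For property 1 we may thus assume $x_vy_v\ne0$.

Let $\bar x=x_\perp+|x_v|v$. The hyperbolic metric $\varrho$ on the half-space $\{x_v>0\}$ is given by
$$\|\bar x-\bar y\|^2=4|x_vy_v|\sinh^2\frac{\varrho(\bar x,\bar y)}2.$$
In particular, $\cosh\varrho(\bar x,v)=(1+\|x\|^2)/(2|x_v|)$. So $\theta_v(x)$ is an $a$-Lipschitz function of $\varrho(\bar x,v)$. With $s=\varrho(\bar x,\bar y)/2$, the squared sine in (6) is therefore at most $a^2s^2$.

If $x_vy_v>0$, then $\|x-y\|^2=4x_vy_v\sinh^2s$, and the ratio in property 1 lies in $[1,1+a^2]$.

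If $x_vy_v<0$, then $\|x-y\|^2=4|x_vy_v|\cosh^2s$, and the ratio lies in $[1-a^2s^2/\cosh^2s,\,1]$. The function $s^2/\cosh^2s$ is largest when $s\tanh s=1$, where it equals $u^2-1$. This proves property 1.

Property 2 follows from $\cosh\varrho(\bar x,v)\ge\max\{\|x\|/|x_v|,\ \|x\|/2\}$ and $e^R\ge\cosh R$.

On $B(v,1/2)$ we have $\cosh\varrho(x,v)=1+\|x-v\|^2/(2x_v)\le5/4$. So $\varrho(x,v)<1$ and $\theta_v=\pi/2$ there, which gives property 3. ∎

### Proof of Theorem 11

*Nested twists.* Let $L=2e^R$ and $\omega=c_1\sigma^4/L$, with $c_1$ a small absolute constant. Then $\log(1/\omega)=O(1/\sigma)$.

For a sequence $\mathbf v=(v_1,\dots,v_K)$ of unit vectors, let $t_{\mathbf v}=\sum_k\omega^{k-1}v_k$. We define $\Phi_{\mathbf v}:\mathbb R^d\to\mathbb R^d\times\mathbb R^K$ recursively. For $K=0$ it is the identity. Otherwise, with $\mathbf v'=(v_2,\dots,v_K)$, put
$$\Psi(x)=(v_1,0)+\omega\,\Phi_{\mathbf v'}\Big(\frac{x-v_1}\omega\Big),\qquad\Phi_{\mathbf v}=(T_{v_1}\times\mathrm{id})\circ\Psi.$$
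We prove three claims by induction on $K$.

- **(i)** $\Phi_{\mathbf v}(x)=(x,0)$ for $\|x\|\ge L$, and $\|\Phi_{\mathbf v}(x)\|\le L$ for $\|x\|\le L$.
- **(ii)** $\Phi_{\mathbf v}(t_{\mathbf v})=(0;1,\omega,\dots,\omega^{K-1})$, whatever $\mathbf v$ is.
- **(iii)** $\Phi_{\mathbf v}$ multiplies each distance by a factor between $\sqrt{1-(u^2-1)a^2}-16\omega L$ and $\sqrt{1+a^2}+16\omega L$.

By (i) for $\mathbf v'$, the map $\Psi$ is $x\mapsto(x,0)$ outside $B(v_1,\omega L)$, and it maps that ball to within $\omega L$ of $(v_1,0)$. Claims (i) and (ii) now follow from Lemma 10. For (iii) there are three cases.

- Both points lie in $B(v_1,1/2)$. Then $T_{v_1}\times\mathrm{id}$ preserves the distance between their images under $\Psi$, and the induction hypothesis applies.
- Neither point lies in $B(v_1,\omega L)$. Then property 1 of Lemma 10 applies.
- Otherwise, the points are at least $1/4$ apart. The map $\Psi$ moves only one of them, by at most $2\omega L$. Since $T_{v_1}\times\mathrm{id}$ is 2-Lipschitz, the factor differs from that of $T_{v_1}$ by at most $16\omega L$.

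Finally,
$$\frac{1-(u^2-1)a^2}{1+a^2}=1-\frac{\sigma^2}{1+a^2}\ge1-\sigma^2+\frac{\sigma^4}3.$$
As $16\omega L=16c_1\sigma^4$, a rescaling of $\Phi_{\mathbf v}$ satisfies (1) when $c_1$ is small.

*What a query reveals.* Take $\varphi=\Phi_{\mathbf v}$ and $t=t_{\mathbf v}$, with independent uniform $v_k$. For a point $x$, let $x^{(1)}=x$ and $x^{(k+1)}=(x^{(k)}-v_k)/\omega$. Say that $x$ *hits level $k$* if
$$|\langle x^{(k)},v_k\rangle|>e^{-R}\|x^{(k)}\|.$$
If $x$ misses level $k$, then $x^{(k)}\notin B(v_k,1/2)$, and so $\Phi_{(v_k,\dots,v_K)}(x^{(k)})=(x^{(k)},0)$. By the recursion and (ii), $f(x)$ can then be computed from $x$ and $v_1,\dots,v_{k-1}$.

We help the algorithm as follows. Each queried point is tested against the first unrevealed level $k$. On a hit, we reveal $v_k$ and test the same point against the next level. On a miss, or once all levels are revealed, the algorithm can compute $f$ at that point by itself. Thus $m$ queries produce at most $2m$ misses.

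We also test the output $\hat x$. If $\|\hat x-t\|\le\omega^{K-1}/4$, then $\hat x^{(k)}\in B(v_k,1/2)$ for every $k$. In that case all remaining levels are revealed with no further miss.

*Counting misses.* Let $N=\lfloor\frac1{20}\exp(\frac12de^{-2R})\rfloor$. We may assume $N,K\ge1$. When level $k$ becomes the first unrevealed level, $v_k$ is independent of everything seen so far. The sequence of points that would be tested if all tests at this level missed does not depend on $v_k$. By (5), level $k$ is revealed after fewer than $N$ misses with probability at most $1/10$.

Suppose that $m\le NK/4$. Then success requires at least $K/2$ levels to be revealed after fewer than $N$ misses. By Markov's inequality, this has probability at most $1/5$.

Since $\|t_{\mathbf v}\|\le2$, shrinking space by a factor of 2 places the target in the unit ball. The required accuracy becomes $\omega^{K-1}/8\ge\omega^K$. Taking $K=\lfloor\log(1/\varepsilon)/\log(1/\omega)\rfloor$ proves the theorem. ∎

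### Proof of the lower bound in Theorem 1

With its random seed fixed, an algorithm with $m$ queries has at most $2^m$ outputs. For a uniform target it succeeds with probability at most $2^m\varepsilon^d$. Hence $Q\ge d$.

Let $X=d\,e^{-\kappa/\sqrt\eta}$, and let $C_1$ be a large absolute constant. If $X\le C_1\log d$, then $Q\ge d\ge d^{1/2}e^{X/(2C_1)}$.

Otherwise $X>1$, which forces $1/\sigma=O(\log d)$. By (2), $\frac12de^{-2R}\ge c_2X$ with $c_2=\frac12e^{-2-\pi u}$. Theorem 11 then gives
$$Q\ge\frac{c}{\log d}\Big\lfloor\frac{e^{c_2X}}{20}\Big\rfloor\ge d\,e^{c_2X/2},$$
provided that $C_1$ is large enough. ∎

### Proof of Proposition 3

Let the target be a uniform unit vector $v$. Let $f_0(x)=(1+\eta/2)\sqrt{1+\|x\|^2}$, and let $f_v(x)$ be the median of $\|x-v\|$, $f_0(x)$ and $(1+\eta)\|x-v\|$. Then $f_v$ is $(1+\eta)$-Lipschitz and $f_v(v)=0$. So
$$\rho(x,y)=\max\big\{\|x-y\|,\ |f_v(x)-f_v(y)|\big\}$$
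is an admissible metric, and $\rho(x,v)=f_v(x)$.

If $|\langle x,v\rangle|\le\eta\|x\|/4$, then $\|x-v\|^2/(1+\|x\|^2)\in[1-\eta/4,1+\eta/4]$, which implies $f_v(x)=f_0(x)$.

Run the algorithm against $f_0$. By (5), its $2m$ query points and its output all satisfy $|\langle x,v\rangle|\le\eta\|x\|/4$, except with probability at most $(4m+2)e^{-d\eta^2/32}$. When they all do, the run against $f_v$ with the same randomness is identical, and the output is not in $B(v,1/2)$. ∎
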